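# Primal-dual stability in infinite linear programming and the dimension of the index set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear programs on an infinite dimensional Banach space $X$ whose constraints depend weak\* continuously on an index in a compact Hausdorff space $T$, together with their Haar duals. The constraint functionals are subject to perturbations, and trivially consistent cases are excluded. We show that stability depends on the topological dimension of $T$. If $T$ is a C-space, for instance finite dimensional, then the dual problem is generically inconsistent. If $T$ is strongly infinite dimensional and $X^*$ is separable, then problems with a stable zero duality gap are dense among the primal-dual consistent ones. We do not decide the case of compact spaces in neither class. For arbitrary $X$ and $T$, stable dual consistency is characterized by a locally uniform Carathéodory bound. Finally, stable primal-dual consistency implies a zero gap for every $T$ if and only if $X$ contains no copy of $\ell_1$.

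**Keywords** Linear programming · Infinite dimensions · Haar duality · Primal-dual stability · Genericity · Dimension theory

## 1 Introduction

Consider the minimization of a continuous linear functional $c$ on a Banach space $X$ under linear constraints indexed by a set $T$,

$$P:\quad \operatorname*{Inf}_{x\in X}\ \{\langle c,x\rangle:\ \langle a_t,x\rangle\ge b_t,\ t\in T\}.$$

Nonnegative combinations of finitely many constraints give lower bounds for its value. The best such bound is the value of the *Haar dual*

$$D:\quad \operatorname*{Sup}_{\lambda\in\mathbb R_+^{(T)}}\ \Big\{\sum_{t}\lambda_tb_t:\ \sum_{t}\lambda_ta_t=c\Big\},$$

where $\mathbb R_+^{(T)}$ consists of the nonnegative functions with finite support. Since the data $\theta=(a,b,c)$ are seldom known exactly, one asks whether the consistency of both problems and the equality of their values survive small errors.

For $X=\mathbb R^n$ this question is well understood [9,10,15]. Both problems remain consistent under small perturbations of all the data exactly when

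$$\text{the strong Slater condition holds and }\ c\in\operatorname{int}\operatorname{cone}\{a_t,\ t\in T\},\tag{1}$$

and in that case there is no duality gap. Genericity results for finite dimensional conic programs are surveyed in [5].

In infinite dimensions, Renegar's theory [17] allows perturbations of the constraint operator, but its multipliers range over a full dual space. The duality gap of perturbed conic programs is studied in [14,19], the adequacy of finitely supported multipliers in [3], and gaps caused by nonreflexivity in [4]. The closest work, and our starting point, is that of Goberna, López, Ridolfi and Vera de Serio [8]. They prove that the set of those $a$ which generate a cone with nonempty interior need not be open when $\dim X=\infty$. Consequently (1) is still necessary, but no longer sufficient. They do not characterize stable dual consistency when $a$ can be perturbed, apart from trivial cases.

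We show that this failure also depends on the index set. As in continuous semi-infinite programming [10], we let $T$ be compact and the data continuous, with the weak\* topology on $X^*$. Thus the constraints read $Ax\ge b$ for a bounded operator $A:X\to C(T)$, which is perturbed in the operator norm. The bounded data of [8] correspond to a Stone–Čech compactification of a discrete set, which has dimension zero. At the other extreme, the natural linear description of a norm constraint is indexed by the unit ball of $X^*$.

Table 1 summarizes the main results. The two classes of compact spaces are recalled in Sect. 2. The first contains all finite dimensional ones, and the second contains all infinite dimensional compact convex sets.

**Table 1** Behavior under perturbations of all the data, for $\dim X=\infty$

| | $T$ a C-space, $X$ arbitrary | $T$ strongly infinite dimensional, $X^*$ separable |
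|---|---|---|
| $\{a:\operatorname{int}\operatorname{cone}(a)\ne\emptyset\}$ | meager | contains an open dense set |
| Primal-dual consistent problems | meager | their interior is dense in them |
| Stable zero duality gap | never occurs | occurs exactly on that interior |

So, when $X^*$ is separable and $T$ is convex, a stable zero gap is possible if and only if $T$ is infinite dimensional. We obtain no such decision for weakly infinite dimensional compact spaces which are not C-spaces. Whether there are any is a classical question of dimension theory.

Section 2 fixes the notation. Section 3 contains the dimension theoretic arguments. Sections 4 and 5 treat the primal and the dual problem separately, Sect. 6 combines them, and Sect. 7 deals with the duality gap.

## 2 Preliminaries

Throughout, $X$ is a real infinite dimensional Banach space and $T$ is a nonempty compact Hausdorff space. We denote by $B$ the closed unit ball of $X^*$, endowed with the weak\* topology. The symbols $\operatorname{int}$ and $\operatorname{cl}$ refer to the norm topology, and $\operatorname{cl}^*$ to the weak\* topology.

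Let $\mathcal A$ be the Banach space of weak\* continuous maps $a:T\to X^*$, with $\|a\|=\sup_t\|a_t\|$. Each $a$ defines an operator $A:X\to C(T)$ by $Ax(t)=\langle a_t,x\rangle$. We write $\operatorname{conv}(a)$, $\operatorname{cone}(a)$ and $\operatorname{span}(a)$ for the convex, convex conical and linear hulls of $a(T)$, without closures. We also put

$$\operatorname{cone}_n(a):=\Big\{\sum_{i=1}^n\lambda_ia_{t_i}:\ t_i\in T,\ 0\le\lambda_i\le n\Big\},$$

and define $\operatorname{span}_n(a)$ in the same way with $|\lambda_i|\le n$.

We consider the four scenarios of [8] in which $a$ is uncertain, keeping their numbering. The assumptions in the last column of Table 2 are always in force. If $c=0$, then $D$ is consistent for every $a$, and if $b\le0$, then so is $P$.

**Table 2** Scenarios with uncertain constraint functionals

| Scenario | Perturbable data | Parameter space $\Theta$ | Assumption on the fixed data |
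|---|---|---|---|
| 1 | $(a,b,c)$ | $\mathcal A\times C(T)\times X^*$ | none |
| 2 | $(a,b)$ | $\mathcal A\times C(T)$ | $c\neq0$ |
| 3 | $(a,c)$ | $\mathcal A\times X^*$ | $\max b>0$ |
| 5 | $a$ | $\mathcal A$ | $c\ne0$ and $\max b>0$ |

Statements which mention no scenario hold in all four. The sets $\Pi_c,\Pi_i$ consist of the parameters for which $P$ is consistent and inconsistent, respectively. The sets $\Delta_c,\Delta_i$ are defined likewise for $D$, and $\Theta_{\alpha\beta}:=\Pi_\alpha\cap\Delta_\beta$.

The *duality gap* $g$ is the difference $v^P-v^D$ of the optimal values on $\Theta_{cc}$, and $+\infty$ elsewhere. It is *0-stable* (*$\infty$-stable*) at $\theta$ if it equals $0$ ($+\infty$) on a neighborhood of $\theta$. A *Slater point* is an $x\in X$ with $\min_T(Ax-b)>0$.

We need two notions from dimension theory [1,6].

- $T$ is a *C-space* if, for every sequence $(\mathcal U_k)$ of open covers, there are families $\mathcal V_k$ of pairwise disjoint open sets such that each member of $\mathcal V_k$ lies in a member of $\mathcal U_k$, and $\bigcup_k\mathcal V_k$ covers $T$.
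- $T$ is *strongly infinite dimensional* if there is a sequence of pairs $(F_k,G_k)$ of disjoint closed sets such that $\bigcap_kL_k\ne\emptyset$ whenever each $L_k$ is a closed set separating $F_k$ from $G_k$. Otherwise $T$ is *weakly infinite dimensional*.

Finite dimensional compact spaces are C-spaces, and so are compact metric spaces which are countable unions of finite dimensional sets. Every compact space containing a copy of the Hilbert cube $Q=[-1,1]^{\mathbb N}$ is strongly infinite dimensional.

We use the following known theorems.

- **Keller** [13]. An infinite dimensional metrizable compact convex subset of a Hausdorff locally convex space is homeomorphic to $Q$. This applies to $B$ when $X$ is separable.
- **Haydon** [11]. A Banach space $Y$ contains no isomorphic copy of $\ell_1$ if and only if $\operatorname{cl}\operatorname{conv}K=\operatorname{cl}^*\operatorname{conv}K$ for every weak\* compact $K\subset Y^*$.
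- **Kakutani–Fan** [7]. A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.
- **Lagrange multipliers** (see [2, Chapter 3]). If there is a Slater point and $v^P$ is finite, then some Radon measure $\mu\ge0$ on $T$ satisfies $\int Ax\,d\mu=\langle c,x\rangle$ for all $x$, and $\int b\,d\mu=v^P$.

**Definition 1** We write $p\in\operatorname{stab}(a)$ if there are $n\in\mathbb N$ and $\delta>0$ such that

$$p+\delta B\subset\operatorname{cone}_n(a')\quad\text{for all }a'\in\mathcal A\text{ with }\|a'-a\|\le\delta.\tag{2}$$

The map $a$ is *solid* if $\operatorname{stab}(a)\ne\emptyset$.

**Lemma 2** *The set $\{(a,p):p\in\operatorname{stab}(a)\}$ is open. If $a$ is solid, then $\operatorname{stab}(a)=\operatorname{int}\operatorname{cone}(a)$, and this set is dense in $\operatorname{cone}(a)$.*

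*Proof* Openness follows by halving $\delta$. Clearly $\operatorname{stab}(a)$ is contained in $\operatorname{int}\operatorname{cone}(a)$ and is invariant under multiplication by positive scalars.

Let $p$ satisfy (2), and let $q=\sum_j\mu_ja_{s_j}\in\operatorname{cone}(a)$. For $a'$ close to $a$, the point $q':=\sum_j\mu_ja'_{s_j}$ is within $\delta/2$ of $q$. Hence

$$p+q+\tfrac\delta2B\subset q'+\operatorname{cone}_n(a')\subset\operatorname{cone}_N(a'),$$

with $N$ independent of $a'$. It follows that $q+sp\in\operatorname{stab}(a)$ for all $s>0$, which gives the density. If $c\in\operatorname{int}\operatorname{cone}(a)$, take $q=c-sp$ with $s$ small to get $c\in\operatorname{stab}(a)$. $\square$

**Lemma 3** *Let $a\in\mathcal A$, and let $(a^\alpha,p^\alpha)$ be a net such that $p^\alpha\to p$ and $A^\alpha x\to Ax$ in $C(T)$ for each $x\in X$. If $p^\alpha\in\operatorname{cone}_n(a^\alpha)$ for all $\alpha$, then $p\in\operatorname{cone}_n(a)$. The same holds for $\operatorname{span}_n$.*

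*Proof* Write $p^\alpha=\sum_{i=1}^n\lambda_i^\alpha a^\alpha_{t_i^\alpha}$. Along a subnet, $\lambda_i^\alpha\to\lambda_i$ and $t_i^\alpha\to t_i$. Then $A^\alpha x(t_i^\alpha)\to Ax(t_i)$ for each $x$, so $p=\sum_i\lambda_ia_{t_i}$. $\square$

The next lemma converts perturbations of $c$ into perturbations of $a$.

**Lemma 4** *Let $c\ne0$. For $c'$ near $c$ there is an automorphism $U$ of $X^*$, adjoint to an automorphism of $X$, such that $Uc=c'$ and $\|U-I\|\to0$ as $c'\to c$. The data $(a,b,c')$ and $(U^{-1}a,b,c)$ define the same pair of problems up to a linear change of variable, and $\operatorname{stab}(U^{-1}a)=U^{-1}\operatorname{stab}(a)$.*

*Proof* Fix $z$ with $\langle c,z\rangle=1$, put $Vx:=x+\langle c'-c,x\rangle z$, and let $U:=V^*$. Then $\langle a_t,x\rangle=\langle U^{-1}a_t,Vx\rangle$ and $\langle c',x\rangle=\langle c,Vx\rangle$. The last assertion holds because $a\mapsto U^{-1}a$ is an automorphism of $\mathcal A$. $\square$

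## 3 The dimension of the index set matters

We first treat C-spaces. The covering lemma below adapts an idea of Ostrand [16], by an argument of the kind used for products of C-spaces [18].

**Lemma 5** *Let $T$ be a C-space, $n\in\mathbb N$, and $(\mathcal U_k)$ a sequence of open covers. Then there are finite families $\mathcal H_k$ of pairwise disjoint nonempty closed sets, with $\mathcal H_k=\emptyset$ for all large $k$, such that:*

(i) *each member of $\mathcal H_k$ lies in a member of $\mathcal U_k$;*

(ii) *for any $t_1,\dots,t_n\in T$ there is a single $k$ with $t_1,\dots,t_n\in\bigcup_{H\in\mathcal H_k}\operatorname{int}H$.*

*Proof* Let $(O_n)$ be the following assertion: for every sequence $(\mathcal U_k)$ of open covers there are disjoint open families $\mathcal V_k$ refining $\mathcal U_k$ such that any $n$ points lie in $\bigcup\mathcal V_k$ for a single $k$.

First, $(O_n)$ implies the lemma for this $n$. For each $n$-tuple choose such a $k$, and closed neighborhoods of its entries inside members of $\mathcal V_k$. Finitely many of the products of their interiors cover $T^n$. For each $k$ and $V\in\mathcal V_k$, take the union of the selected neighborhoods which were assigned to $(k,V)$. The nonempty unions form $\mathcal H_k$.

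Assertion $(O_1)$ is the definition of a C-space. Assume $(O_n)$, and split $\mathbb N$ into infinite sets $I_1,I_2,\dots$. Apply the lemma for $n$ to each sequence $(\mathcal U_k)_{k\in I_j}$. This gives finite sets $J_j\subset I_j$ and families $\mathcal H_k$, $k\in J_j$. For each such $k$, enlarge the sets $H\in\mathcal H_k$ to pairwise disjoint open sets $G_H$, each inside a member of $\mathcal U_k$.

Let $\mathcal W_j$ consist of the open sets $W$ with the following properties for all $k\in J_j$: the set $W$ lies in a member of $\mathcal U_k$, and for each $H\in\mathcal H_k$ either $W\subset G_H$ or $W\cap H=\emptyset$. There are finitely many conditions, so $\mathcal W_j$ covers $T$. Choose disjoint open families $\mathcal W_j'$ refining $\mathcal W_j$ whose union over $j$ covers $T$.

For $k\in J_j$, let $\mathcal V_k$ consist of the sets

$$\operatorname{int}H\ \cup\ \bigcup\{W\in\mathcal W_j':W\cap H\ne\emptyset\}\ \subset\ G_H\qquad(H\in\mathcal H_k),$$

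together with the members of $\mathcal W'_j$ which miss $\bigcup\mathcal H_k$. For the remaining $k$, put $\mathcal V_k=\emptyset$. Each $\mathcal V_k$ is a disjoint open family refining $\mathcal U_k$.

Given $t_1,\dots,t_{n+1}$, choose $j$ with $t_{n+1}\in\bigcup\mathcal W_j'$, and then $k\in J_j$ satisfying (ii) for $t_1,\dots,t_n$. All $n+1$ points lie in $\bigcup\mathcal V_k$. This proves $(O_{n+1})$. $\square$

**Theorem 6** (Small index sets) *If $T$ is a C-space, then $\{\theta\in\Theta:c\in\operatorname{span}(a)\}$ is meager. Consequently, $\Delta_c$ is meager in $\Theta$, the set $\{a:\operatorname{int}\operatorname{cone}(a)\neq\emptyset\}$ is meager in $\mathcal A$, and no map is solid.*

*Proof* The sets $E_n:=\{\theta:c\in\operatorname{span}_n(a)\}$ are closed by Lemma 3. We show that they have empty interior. Fix $n$, $(a,c)$ and $\varepsilon>0$.

Since $\dim X=\infty$, there is an infinite biorthogonal sequence in $X\times X^*$. Splitting it into blocks of length $n+1$, we get weak\* continuous linear maps $\pi_k:X^*\to\mathbb R^{n+1}$ and linear maps $\sigma_k:\mathbb R^{n+1}\to X^*$ such that $\pi_k\sigma_k=I$ and $\pi_k\sigma_l=0$ for $l\ne k$. Give $\mathbb R^{n+1}$ the maximum norm, and choose $\varepsilon_k>0$ with $\sum_k\varepsilon_k\|\sigma_k\|\le\varepsilon$.

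Let $\mathcal U_k$ consist of the open sets on which $t\mapsto\pi_k(a_t)$ has oscillation at most $\varepsilon_k$. Take $\mathcal H_k$ from Lemma 5, and choose a point $t_H$ in each $H\in\mathcal H_k$. By Tietze's theorem there is a continuous $w_k:T\to\mathbb R^{n+1}$, bounded by $\varepsilon_k$, with

$$w_k(t)=\pi_k(a_{t_H}-a_t)\qquad(t\in H\in\mathcal H_k).$$

Put $a'_t:=a_t+\sum_k\sigma_k(w_k(t))$. On $\bigcup\mathcal H_k$, the map $t\mapsto\pi_k(a_t')$ takes its values in the finite set $\Phi_k:=\{\pi_k(a_{t_H}):H\in\mathcal H_k\}$.

The subspaces spanned by at most $n$ elements of $\Phi_k$ are proper and finite in number. Choose $\xi_k$ with $\|\xi_k\|\le\varepsilon_k$ such that $\pi_k(c)+\xi_k$ lies in none of them, and put $c':=c+\sum_k\sigma_k(\xi_k)$. Then $(a',c')$ is within $\varepsilon$ of $(a,c)$.

Suppose that $c'=\sum_{i=1}^n\lambda_ia'_{t_i}$. Choose $k$ as in Lemma 5(ii) and apply $\pi_k$. This expresses $\pi_k(c)+\xi_k$ as a combination of $n$ elements of $\Phi_k$, a contradiction. Hence $(a',b,c')\notin E_n$. When $c$ is fixed, use $(U^{-1}a',b,c)$ from Lemma 4 instead.

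For the remaining assertions, fix $c\ne0$. If $\operatorname{int}\operatorname{cone}(a)\ne\emptyset$, then $c\in\operatorname{span}(a)=X^*$, so these maps form a meager set by the result in Scenario 5. The solid maps form an open subset of it, which must be empty. $\square$

*Remark* Bounded data on a discrete set $T_0$ extend uniquely and isometrically to the zero dimensional space $\beta T_0$, and the extension can only enlarge $\operatorname{cone}(a)$. Thus, in the model of [8] and under the assumptions of Table 2, no bounded parameter belongs to $\operatorname{int}\Delta_c$.

We turn to large index sets. Following Holsztyński [12], a continuous map $e:S\to Y$ is *universal* if for every continuous $h:S\to Y$ there is $t\in S$ with $e(t)=h(t)$. The next lemma is a form of the classical countable sum theorem (see [6]).

**Lemma 7** *If $T$ is strongly infinite dimensional and is the union of closed sets $T_1,T_2,\dots$, then some $T_j$ admits a universal map into $Q$.*

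*Proof* Take pairs $(F_k,G_k)$ as in the definition, and a continuous map $e=(e_k):T\to Q$ with $e_k=-1$ on $F_k$ and $e_k=1$ on $G_k$. Let $h:T\to Q$ be continuous and $0<s<1$. The set $\{e_k=sh_k\}$ separates $F_k$ from $G_k$, so $e(t)=sh(t)$ for some $t$. Letting $s\to1$ and using compactness, we see that $e$ is universal.

Regroup the coordinates to write $Q=Q^{\mathbb N}$ and $e=(e^j)_j$. Suppose that no $e^j|_{T_j}$ is universal. Then there are continuous maps $h^j:T_j\to Q$ which nowhere agree with $e^j$. Extend them to $T$ by Tietze's theorem. The map $(h^j)_j$ nowhere agrees with $e$, a contradiction. $\square$

**Theorem 8** (Large index sets) *Let $T$ be strongly infinite dimensional and $X$ separable. Every $a\in\mathcal A$ with norm separable range is a limit of solid maps. In particular, solid maps exist, and they form an open dense subset of $\mathcal A$ when $X^*$ is separable.*

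*Proof* Fix $\varepsilon>0$ and a norm dense sequence $(p_j)$ in $a(T)$. The sets

$$T_j:=\{t\in T:a_t\in p_j+\varepsilon B\}$$

cover $T$, and they are closed because $B$ is weak\* closed. Since $B$ is homeomorphic to $Q$, Lemma 7 gives an index $j$ and a universal map $e:T_j\to B$.

The map $t\mapsto p_j+\varepsilon e(t)-a_t$ sends $T_j$ continuously into $2\varepsilon B$. This ball is also homeomorphic to $Q$, so the map has a continuous extension $u:T\to2\varepsilon B$. Put $a':=a+u$. Then $\|a'-a\|\le2\varepsilon$, and $a'=p_j+\varepsilon e$ on $T_j$.

Let $v\in\mathcal A$ and $p\in X^*$ satisfy $\|v\|\le\varepsilon/2$ and $\|p-p_j\|\le\varepsilon/2$. The formula

$$h(t):=\varepsilon^{-1}(p-p_j-v_t)$$

defines a continuous map $T_j\to B$. At a point where $h(t)=e(t)$ we have $p=a'_t+v_t$. Hence $p_j\in\operatorname{stab}(a')$. Openness follows from Lemma 2. $\square$

For affinely parametrized constraints, neither separability nor a preliminary perturbation is needed. The perturbations themselves need not be affine.

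**Proposition 9** (Convex index sets) *Let $T$ be a compact convex subset of a Hausdorff locally convex space, and let $a\in\mathcal A$ be affine. Then $\operatorname{stab}(a)=\operatorname{int}\operatorname{cone}(a)$.*

*Proof* We may assume that $\operatorname{int}\operatorname{cone}(a)\ne\emptyset$. The set $K:=\{(s,st):0\le s\le1,\ t\in T\}$ is compact and convex. Each $u\in\mathcal A$ induces a weak\* continuous map $\hat u(s,st):=su_t$ on $K$, and $\hat a$ is affine. Since $\operatorname{cone}(a)=\bigcup_m m\,\hat a(K)$, Baire's theorem gives a ball $p+2\delta B\subset\hat a(K)$.

For $\|u\|\le\delta$ and $p'\in p+\delta B$, the set-valued map

$$k\mapsto\{k'\in K:\ \hat a(k')=p'-\hat u(k)\}$$

has closed graph and nonempty convex values. A fixed point yields $p'=s(a_t+u_t)\in\operatorname{cone}_1(a+u)$. So $a$ is solid, and Lemma 2 applies. $\square$

The first example below shows that solidity cannot be read off from the set $a(T)$. The second shows that the separability of $X^*$ cannot be omitted from the density statement in Theorem 8.

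**Example 10** Let $X$ be separable and $T=Q$. If $a:Q\to B$ is a homeomorphism, then $a$ is solid by Proposition 9. Now take a continuous surjection $\gamma:[-1,1]\to B$, obtained by extending a surjection defined on a Cantor set, and put $\tilde a_t:=\gamma(t_1)$. Perturbations of $\gamma$ induce perturbations of $\tilde a$ of the same size, so $\tilde a$ is not solid by Theorem 6. Nevertheless $\tilde a(T)=a(T)=B$.

**Example 11** Let $T=Q$, $X=C(Q)$ and $a_t=\delta_t$, so that $A$ is the identity. If $\|a'-a\|<1$, then $A'$ is invertible. The space $\operatorname{span}(a')$ is the image under $(A')^*$ of the finitely supported measures, so it is a proper subspace of $X^*$. Hence $a'$ is not solid.

## 4 Primal stability

The dimension of $T$ plays no role for the primal problem. The following is the continuous counterpart of [8, Proposition 4].

**Proposition 12** (The interior of $\Pi_c$) *A parameter belongs to $\operatorname{int}\Pi_c$ if and only if it has a Slater point. Moreover, $\operatorname{int}\Pi_c$ is dense in $\Pi_c$.*

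*Proof* A Slater point remains one under small perturbations. If $b$ is perturbable, the converse follows by considering $b+\varepsilon$, and the density by considering $b-\varepsilon$.

Now let $b$ be fixed, with $b_{t_0}>0$. If there is no Slater point, separate $\{Ax-b:x\in X\}$ from the open cone of strictly positive functions. This gives a probability measure $\mu$ with $\int Ax\,d\mu=0$ for all $x$, and $\int b\,d\mu\ge0$. For $0<s<1$, put $\mu':=(1-s)\mu+s\delta_{t_0}$ and $a_t':=a_t-sa_{t_0}$. Then

$$\int A'x\,d\mu'=0<\int b\,d\mu'\qquad(x\in X),$$

so $(a',b,c)\in\Pi_i$. Hence $\theta\notin\operatorname{int}\Pi_c$.

Finally, a feasible point $x$ is nonzero. Choose $f\in X^*$ with $\langle f,x\rangle=1$. Then $x$ is a Slater point for the coefficients $a_t+\varepsilon f$, which proves the density. $\square$

## 5 Dual stability

Carathéodory's theorem gives no bound on the support of a dual feasible solution in infinite dimensions. We now show that stability forces such a bound, uniformly on a neighborhood. No additional assumption on $X$ or $T$ is made.

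**Theorem 13** (The interior of $\Delta_c$) *For $\theta=(a,b,c)$, the following statements are equivalent:*

(i) $\theta\in\operatorname{int}\Delta_c$.

(ii) *The map $a$ is solid and $c\in\operatorname{int}\operatorname{cone}(a)$.*

(iii) *There is $n$ such that, for all $(a',c')$ near $(a,c)$, the dual problem has a feasible solution with at most $n$ nonzero entries, each at most $n$.*

*Proof* Statement (iii)$\Rightarrow$(i) is clear, and (ii)$\Rightarrow$(iii) follows from Lemma 2.

Assume (i). By Lemma 4, whatever the scenario, $c'\in\operatorname{cone}(a')$ for all $(a',c')$ near $(a,c)$. In particular $c\in\operatorname{int}\operatorname{cone}(a)$ and $\operatorname{span}(a)=X^*$. It remains to show that $a$ is solid.

*Step 1: a finite rank perturbation of $a$ is solid.* Let $\mathcal F\subset\mathcal A$ be the space of finite sums $t\mapsto\sum_j\varphi_j(t)f_j$, with $\varphi_j\in C(T)$ and $f_j\in X^*$. The sets

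$$\{(u,p)\in\operatorname{cl}\mathcal F\times X^*:\ p\in\operatorname{cone}_n(a+u)\},\qquad n\in\mathbb N,$$

are closed and cover a neighborhood of $(0,c)$. By Baire's theorem, there are $u\in\mathcal F$, $p$, $n$ and $\delta>0$ such that

$$p+\delta B\subset\operatorname{cone}_n(a+u+v)\tag{3}$$

for all $v\in\mathcal F$ with $\|v\|\le\delta$.

Now let $v\in\mathcal A$ satisfy $\|v\|\le\delta$. Given $\eta>0$ and a finite set $F\subset X$, cover $T$ by finitely many nonempty open sets $O_j$ on which the functions $t\mapsto\langle v_t,x\rangle$, $x\in F$, oscillate by at most $\eta$. Take a subordinate partition of unity $(\psi_j)$ and points $r_j\in O_j$. The map $v':=\sum_j\psi_jv_{r_j}$ belongs to $\mathcal F$, has norm at most $\delta$, and satisfies $|\langle v'_t-v_t,x\rangle|\le\eta$ for $t\in T$ and $x\in F$. Lemma 3 therefore extends (3) to $v$.

*Step 2: the perturbation can be removed.* Since $\operatorname{span}(a)=X^*$, we can write $u_t=\sum_{j=1}^m\varphi_j(t)a_{s_j}$ with $s_j\in T$ and $\varphi_j\in C(T)$. Let $M$ bound all the $|\varphi_j|$. For $a'\in\mathcal A$, define

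$$a''_t:=a'_t+\sum_{j=1}^m\varphi_j(t)a'_{s_j},\qquad q(a'):=n^2M\sum_{j=1}^ma'_{s_j}.$$

Every element of $q(a')+\operatorname{cone}_n(a'')$ has the form

$$\sum_{i=1}^n\lambda_ia'_{t_i}+\sum_{j=1}^m\Big(n^2M+\sum_{i=1}^n\lambda_i\varphi_j(t_i)\Big)a'_{s_j}.$$

The coefficients in parentheses lie in $[0,2n^2M]$. So this element belongs to $\operatorname{cone}_N(a')$, where $N$ is any integer at least $\max\{n+m,2n^2M\}$.

If $a'$ is close to $a$, then $\|a''-(a+u)\|\le\delta$ and $\|q(a')-q(a)\|\le\delta/2$. By (3),

$$p+q(a)+\tfrac\delta2B\subset q(a')+\operatorname{cone}_n(a'')\subset\operatorname{cone}_N(a').$$

Thus $a$ is solid. $\square$

## 6 Primal-dual stability

Solidity is precisely what has to be added to the finite dimensional condition (1).

**Theorem 14** (The interior of $\Theta_{cc}$) *A parameter $\theta=(a,b,c)$ belongs to $\operatorname{int}\Theta_{cc}$ if and only if it has a Slater point, $c\in\operatorname{int}\operatorname{cone}(a)$, and $a$ is solid.*

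*Proof* Combine Proposition 12 and Theorem 13. $\square$

Part (i) of the next theorem is an infinite dimensional counterpart, for the partition by consistency, of the genericity result in [10].

**Theorem 15** (Generic stability of the partition) *Let $X^*$ be separable.*

(i) *If $T$ is strongly infinite dimensional, then $\operatorname{int}\Theta_{cc}$ is nonempty and dense in $\Theta_{cc}$. Moreover, the union of the interiors of the four sets $\Theta_{\alpha\beta}$ is dense in $\Theta$.*

(ii) *If $T$ is an uncountable metrizable C-space, then in Scenario 1 there is a nonempty open set in which both $\Theta_{cc}$ and $\Theta_{ci}$ are dense.*

*Proof* (i) The set $\Theta_{cc}$ is nonempty, as the choice $a_t\equiv c\ne0$ shows. Let $(a,b,c)\in\Theta_{cc}$, and let $\lambda$ be dual feasible. By Proposition 12 and Theorem 8, there is $(a',b')$ arbitrarily near $(a,b)$ which has a Slater point and for which $a'$ is solid. Here $b'=b$ if $b$ is fixed.

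The point $\sum_t\lambda_ta'_t$ belongs to $\operatorname{cone}(a')$ and is close to $c$. By Lemma 2 we can approximate it by some $c'\in\operatorname{stab}(a')$. If $c$ is perturbable, take $(a',b',c')$. Otherwise take $(U^{-1}a',b',c)$, as in Lemma 4. In either case Theorem 14 shows that this parameter is in $\operatorname{int}\Theta_{cc}$.

The same argument, without the Slater point, shows that $\operatorname{int}\Delta_c$ is dense in $\Delta_c$. Hence $\operatorname{int}\Delta_c\cup\operatorname{int}\Delta_i$ is open and dense. So is $\operatorname{int}\Pi_c\cup\operatorname{int}\Pi_i$, by Proposition 12. Their intersection is the union in the statement.

(ii) The space $T$ contains a Cantor set, which maps continuously onto $B$. Extending this map, we get $a\in\mathcal A$ with $a(T)=B$. Consider the open set of all $(a',b',c')$ with $\|a'-a\|<1/2$ and $\max b'<0$.

On this set, $0$ is a Slater point and $\max_t\langle a_t',x\rangle\ge\|x\|/2$ for all $x$. Separation and Haydon's theorem give

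$$\tfrac12B\subset\operatorname{cl}^*\operatorname{conv}(a')=\operatorname{cl}\operatorname{conv}(a').$$

So $\operatorname{cone}(a')$ is dense in $X^*$, and $\Theta_{cc}$ is dense in our open set. By Theorem 6, $\Theta_{ci}$ is residual in it. $\square$

## 7 Stability of the duality gap

If $g$ is 0-stable at $\theta$, then $\theta\in\operatorname{int}\Theta_{cc}$. The validity of the converse is decided by the decision space.

**Theorem 16** (Stable consistency and 0-stability)

(i) *If $X$ contains no copy of $\ell_1$, then $g$ is 0-stable exactly at the points of $\operatorname{int}\Theta_{cc}$.*

(ii) *If $X$ contains a copy of $\ell_1$, then for some compact $T$ there is $\theta\in\operatorname{int}\Theta_{cc}$, in Scenario 1, with $g(\theta)>0$.*

*Proof* (i) It suffices to prove that $g(\theta)=0$ for each $\theta\in\operatorname{int}\Theta_{cc}$. There is a Slater point and $v:=v^P(\theta)$ is finite, so there is a multiplier $\mu$. Thus

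$$(c,v)\in\mu(T)\,\operatorname{cl}^*\operatorname{conv}\{(a_t,b_t):t\in T\}.$$

By Haydon's theorem, applied to $X\times\mathbb R$, we may replace $\operatorname{cl}^*$ by $\operatorname{cl}$.

By Theorem 13, $c+\delta B\subset\operatorname{cone}_n(a)$ for some $n$ and $\delta>0$. Given $0<s<1$, choose $\lambda\in\mathbb R_+^{(T)}$ such that

$$r:=c-\sum_t\lambda_ta_t\in s\delta B,\qquad\sum_t\lambda_tb_t\ge v-s.$$

We can then write $c+\frac{1-s}{s}r=\sum_t\lambda'_ta_t$, with $\lambda'\in\mathbb R_+^{(T)}$ and $\sum_t\lambda_t'\le n^2$. The combination $(1-s)\lambda+s\lambda'$ is dual feasible, and its value is at least

$$(1-s)(v-s)-sn^2\|b\|.$$

Letting $s\to0$, we obtain $v^D(\theta)=v$.

(ii) Write $X=Y\oplus\mathbb Rz$, where $Y$ is a closed hyperplane and $\|z\|=1$. The space $Y$ contains $\ell_1$. Hence some weak\* compact subset of $Y^*$ has a point in its weak\* closed convex hull which is not in its norm closed convex hull. Extend all these functionals to $X$ by giving them the value $1$ at $z$. We obtain a weak\* compact set $K\subset X^*$ and a point

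$$c\in\operatorname{cl}^*\operatorname{conv}K\setminus\operatorname{cl}\operatorname{conv}K.$$

Since $c$ and all elements of $K$ take the value $1$ at $z$, we have $d:=\operatorname{dist}(c,\operatorname{cone}K)>0$.

Let $T$ be the disjoint union of $K$ and $B$. Put $a_t:=t$, $b:=0$ on $K$, and $b:=-1$ on $B$. Then $z/2$ is a Slater point, and $\operatorname{stab}(a)=X^*$ by Proposition 9 applied to $B$. Thus $\theta\in\operatorname{int}\Theta_{cc}$.

The origin is feasible, and every feasible $x$ satisfies $\langle c,x\rangle\ge0$, so $v^P(\theta)=0$. Every dual feasible $\lambda$ has mass at least $d$ on $B$, so $v^D(\theta)\le-d$. $\square$

We can now state the main result.

**Theorem 17** (The dimension dichotomy) *Let $X^*$ be separable, and suppose that $T$ is either a C-space or strongly infinite dimensional. In each scenario of Table 2, the following statements are equivalent:*

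(i) *$T$ is strongly infinite dimensional.*

(ii) *The parameters at which $g$ is 0-stable are dense in $\Theta_{cc}$.*

(iii) *$g$ is 0-stable at some parameter.*

(iv) *$\Theta_{cc}$ is not meager.*

*When they hold, $g$ is 0-stable or $\infty$-stable at every point of an open dense subset of $\Theta$.*

*The assumption on $T$ is satisfied by every compact convex subset of a Hausdorff locally convex space. For such a set, (i) means that its affine hull is infinite dimensional.*

*Proof* Theorems 15(i) and 16(i) give (i)$\Rightarrow$(ii). Since $\Theta_{cc}\ne\emptyset$, (ii) implies (iii), and (iii) implies (iv) by Baire's theorem. Theorem 6 gives (iv)$\Rightarrow$(i). Under (ii), the 0-stable parameters together with $\Theta\setminus\operatorname{cl}\Theta_{cc}$ form an open dense set.

A finite dimensional compact convex set is a C-space. An infinite dimensional one contains an affinely independent sequence $t_0,t_1,\dots$, and hence the set

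$$\Big\{t_0+\sum_{k\ge1}\alpha_k(t_k-t_0):\ 0\le\alpha_k\le2^{-k}\Big\}.$$

This set is convex and infinite dimensional. It is also compact and metrizable, being a continuous image of $Q$. By Keller's theorem it is homeomorphic to $Q$, so $T$ is strongly infinite dimensional. $\square$

One feature of continuous semi-infinite programming is lost for every index set, namely dual attainment. On $\Theta_{cc}$, the closedness condition $(KC)$ used in [8] is equivalent to a zero gap together with solvability of $D$. The last result shows that, in Scenario 1, this condition fails for a generic 0-stable problem.

**Proposition 18** (Generic failure of dual attainment) *In Scenario 1, the set of parameters for which $g=0$ and $D$ is solvable is meager.*

*Proof* The set $\Pi_c\setminus\operatorname{int}\Pi_c$ is nowhere dense by Proposition 12. The set $\Delta_c\setminus\operatorname{int}\Delta_c$ is meager because $\Delta_c$ is a countable union of closed sets. We may therefore work in $W:=\operatorname{int}\Theta_{cc}$.

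We first check that $v^P$ is lower semicontinuous on $W$. Let $\hat x$ be a Slater point of $\theta\in W$. For $\theta'$ near $\theta$, the point $\hat x$ is feasible and $c'+\delta B\subset\operatorname{cone}_n(a')$, with $n$ and $\delta>0$ fixed. Every $x$ feasible for $\theta'$ then satisfies

$$\delta\|x\|\le\langle c',x\rangle+n^2\|b'\|.$$

So the feasible points with $\langle c',x\rangle\le\langle c',\hat x\rangle$ lie in a fixed ball. For fixed $0<s<1$ and $\theta'$ close enough to $\theta$, all the corresponding points $(1-s)x+s\hat x$ are feasible for $\theta$. Letting $\theta'\to\theta$ and then $s\to0$ proves the claim.

Let $F_n$ consist of those $\theta\in W$ having a dual feasible solution of value at least $v^P(\theta)$ with at most $n$ nonzero entries, each at most $n$. By the compactness argument of Lemma 3, $F_n$ is closed in $W$. It remains to show that its interior is empty.

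Take $\theta\in F_n$, a corresponding solution $\lambda$ with support $I$, and $\varepsilon>0$. For feasible $x$ we have $\sum_t\lambda_t(Ax-b)(t)=\langle c,x\rangle-v^P(\theta)$. Hence there is a feasible $x$ with $Ax-b\le\varepsilon$ on $I$.

Perform the following operation for $k=1,\dots,n+1$. Choose $y\ne0$ annihilated by all $a_t$ with $t\in I$. Then $\langle c,y\rangle=0$, and $c\in\operatorname{int}\operatorname{cone}(a)$ implies that $\min Ay<0$. Move $x$ in the direction $y$ until $\min(Ax-b)=-k\varepsilon$, and add a minimizing index $t$ to $I$. Since $\langle a_t,y\rangle<0$, the dimension of $\operatorname{span}a(I)$ increases. At the end,

$$Ax-b\ge-(n+1)\varepsilon\ \text{ on }T,\qquad Ax-b\le\varepsilon\ \text{ on }I,\qquad\dim\operatorname{span}a(I)>n.$$

Choose $c'\in\operatorname{cone}a(I)$ within $\varepsilon$ of $c$ and outside the span of any $n$ elements of $a(I)$. Choose also a weak\* continuous linear map $\pi:X^*\to\mathbb R^m$ which is injective on $\operatorname{span}a(I)$. Define

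$$\rho(t):=\min\{1,\operatorname{dist}(\pi a_t,\pi a(I))\},\qquad b':=\min\{b+\varepsilon,\ Ax-\varepsilon\rho\}.$$

Then $\|b'-b\|\le(n+2)\varepsilon$. For $\theta'=(a,b',c')$, the point $x$ is feasible and all indices in $I$ are active, so $x$ is optimal.

A dual feasible solution of value $v^P(\theta')$ is supported by active indices, at which $\pi a_t\in\pi a(I)$. If it had at most $n$ nonzero entries, the injectivity of $\pi$ would place $c'$ in the span of $n$ elements of $a(I)$. Hence $\theta'\notin F_n$. $\square$
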